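\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\ip}[2]{\langle #1 \mid #2\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\Lin}{\mathcal L}
\newcommand{\E}{\mathcal E}
\newcommand{\uf}{\underline f}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\noindent{\Large\bf An iterative method using frozen boundary distance for
box-constrained nonlinear semidefinite programs with linear equalities}

\medskip\noindent Claude. Autonomous unpublished manuscript

\medskip\noindent{\bf Abstract:}
Komatsu and Yamashita gave a boundary-distance method for minimizing a $C^2$
function over the matrix box $O\preceq X\preceq I$, and proved that a first-order
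optimality measure tends to zero along the whole sequence. We prove this
conclusion for a new method when the objective is only $C^1$ and arbitrary linear
equalities are added. The method needs a strictly feasible initial point but no
nondegeneracy, and it solves no semidefinite subproblem. If the gradient is
Lipschitz continuous, accuracy $\epsilon$ is reached with $O(\epsilon^{-2})$
gradient evaluations and, up to a logarithmic factor, only $O(\epsilon^{-1})$ matrix
decompositions. The known bounds for barrier methods are $O(\epsilon^{-2})$
decompositions, or $O(\epsilon^{-3/2})$ under a Lipschitz continuous Hessian. For $C^1$
objectives, the $O(\epsilon^{-1})$ Dikin ellipsoids that the method visits are shown to
be optimal in order.

\medskip\noindent{\bf Keywords:} Nonlinear semidefinite programming, Box constraint,
Global convergence, Worst-case complexity

\noindent{\bf AMS Classification:} 90C22, 90C30, 90C60.

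\section{Introduction}

We study the nonlinear semidefinite program (SDP)
\begin{equation}\label{eq:P}
\min\ f(X)\quad\text{subject to}\quad O\preceq X\preceq I,\qquad
\ip{A_j}{X}=b_j\quad(j=1,\dots,m),
\end{equation}
where $X$ ranges over the space $\mathbb S^n$ of symmetric matrices,
$A_1,\dots,A_m\in\mathbb S^n$ are linearly independent, and $f$ may be nonconvex.
Let $\F$ be the feasible set and $\F^\circ:=\{X\in\F:O\prec X\prec I\}$. We suppose
that a point of $\F^\circ$ is given. The case $m=0$ is the box-constrained SDP.
With equalities, (\ref{eq:P}) covers every bounded and strictly feasible set of a
standard-form SDP, since a scaling makes the upper bound redundant.

First-order optimality is measured by
\[
\uf(X):=\min\{\ip{\nabla f(X)}{U-X}:U\in\F\}\le0,
\]
which vanishes exactly at the stationary points.

For $m=0$, Xu, Sun and Qi~\cite{XSQ} analyzed a feasible direction method.
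Komatsu and Yamashita~\cite{KY} carried the boundary distance of Coleman and
Li~\cite{CL} over to matrices. Their main result~\cite[Theorem 3.7]{KY} is that
$\lim_{k\to\infty}\uf(X^k)=0$ whenever $f$ is $C^2$ near $\F$. No rate is given, and
each search direction takes an eigenvalue decomposition and two matrix square roots.

Rates are known for other methods. If $\nabla f$ is $M$-Lipschitz, $\F$ has diameter
$D$ and the initial objective gap is $\Delta$, the Frank--Wolfe and projected gradient
methods reach $\uf\ge-\epsilon$, for small $\epsilon$, in $O(MD^2\Delta/\epsilon^2)$
iterations~\cite{LJ,Nes13}. The exponent $2$ is optimal already for unconstrained
problems~\cite{CDHS}. Each iteration, however, solves a linear or quadratic SDP over
$\F$, which reduces to one eigenvalue decomposition when $m=0$. For a stronger
residual and a convex set accessed only by projections, Hamaguchi, Marumo and
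Takeda~\cite{HMT} showed that $\Omega(\epsilon^{-2})$ projections are necessary.
Penalty methods avoid the SDP subproblems, but their iterates are infeasible, and the
bound in~\cite{LMX} under Slater's condition is $\tilde O(\epsilon^{-5/2})$.
The $O(\epsilon^{-2})$ augmented Lagrangian bound of~\cite{ZL} is for polyhedra.

The closest results concern barrier methods, which keep feasibility and factorize a
Newton matrix in each iteration. Extending work of Haeser, Liu and Ye~\cite{HLY} to
cones, Dvurechensky and Staudigl~\cite{DS} obtained a first-order method that takes
$O(n^2\epsilon^{-2})$ such iterations on (\ref{eq:P}). Under a Lipschitz condition on
the Hessian, their second-order method and that of He and Lu~\cite{HL} need
$O(\epsilon^{-3/2})$ factorizations. These analyses certify the output point and not
the whole sequence. For affine-scaling methods with equalities, stationarity of all
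accumulation points has been proved under further hypotheses such as
nondegeneracy; see~\cite{TBS}.

Our method measures the boundary distance at an \emph{anchor} $Z$ and keeps it
frozen while the iterates stay close to $Z$. It has the following properties, where
$\Phi_0$ is the initial objective gap plus a barrier term that vanishes for $X^0=I/2$.
\begin{enumerate}
\item[(i)] If $f$ is $C^1$ near $\F$, then $\lim_{k\to\infty}\uf(X^k)=0$ for every $m$,
without nondegeneracy or strict complementarity (Theorem~\ref{th:whole}).
\item[(ii)] Accuracy $\epsilon$ is certified after $O(n\Phi_0/\epsilon)$ changes of the
anchor. Apart from the start, only these require an eigenvalue decomposition. No
smoothness constant enters this bound (Theorem~\ref{th:sub}), and its order in
$\epsilon$ is optimal among methods that move in Dikin ellipsoids (Theorem~\ref{th:lower}).
\item[(iii)] If $\nabla f$ is $M$-Lipschitz, only $\tilde O(1+n\Phi_0/\epsilon)$ Newton
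matrices are factorized. The other $O(MD^2\Phi_0/\epsilon^2)$ iterations cost four
matrix products and $O((m+1)n^2)$ further operations each
(Theorems~\ref{th:rate} and~\ref{th:cost}).
\end{enumerate}
Thus the leading term of the gradient count is that of exact projected gradient,
with no condition number of the equalities, while the exponent of the factorization
count drops from $2$ or $3/2$ to $1$.

Several ingredients are borrowed. The Dikin ellipsoid, the estimate of the barrier and
the dual matrix in Lemma~\ref{le:cert} are standard~\cite{NN}. Our count of anchors is
an argument of the kind used by Ye~\cite{Ye} for nonconvex \emph{quadratic} programs,
where each ellipsoid subproblem is solved globally. Working with an outdated scaling
goes back to Karmarkar~\cite{Kar}, and Gatmiry and Mhammedi~\cite{GM} amortize barrier
Hessians in online convex optimization. Another reduction of constrained problems to
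local unconstrained ones appears in~\cite{LUR}. The backtracking rule and its
adaptation to H\"older gradients follow Nesterov~\cite{Nes13,Nes15}. What we add is
a frozen quadratic that strictly overestimates the barrier, so that its surplus pays
for each new anchor, combined with a Euclidean regularization that bounds $\uf$ at
\emph{every} iterate.

Section~\ref{sec:method} constructs the step and states the algorithm.
Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:cost}
counts operations and proves the lower bound, and Section~\ref{sec:end} lists
limitations and open questions.

\subsection{Notation and preliminaries}

We write $\ip AB=\tr(A^TB)$, $\|A\|_F=\ip AA^{1/2}$, and $A\circ B$ for the entrywise
product. The symbol $\tilde O$ hides logarithmic factors. Put
$\Lin:=\{S\in\mathbb S^n:\ip{A_j}S=0,\ j=1,\dots,m\}$. Let $D>0$ be an upper bound on
the Frobenius diameter of $\F$; one can always take $D=\sqrt n$.

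Our standing assumption is that $f$ is $C^1$ on an open set containing $\F^\circ$ and
that $f^*:=\inf_{\F^\circ}f$ is finite. It allows objectives that are singular on the
boundary. Where stated, we also assume that, for some $M>0$ and $\nu\in(0,1]$,
\begin{equation}\label{eq:holder}
\|\nabla f(X)-\nabla f(Y)\|_F\le M\|X-Y\|_F^\nu\qquad(X,Y\in\F^\circ).
\end{equation}
The hypothesis of~\cite{KY} implies (\ref{eq:holder}) with $\nu=1$.

The distances to the two bounds are collected in $V(X):=\diag(X,I-X)\in\mathbb S^{2n}$.
On $\F^\circ$ we use the barrier
\[
B(X):=-\log\det(2V(X))=-\sum_{a=1}^n\log\bigl(4x_a(1-x_a)\bigr),
\]
where $x_1,\dots,x_n$ are the eigenvalues of $X$. Every term $-\log(4x_a(1-x_a))$ is
nonnegative.

\section{An iterative method using frozen boundary distance}\label{sec:method}

For an anchor $Z\in\F^\circ$, define
\begin{align*}
R_Z(X)&:=V(Z)^{-1/2}V(X)V(Z)^{-1/2}-I,\qquad \|S\|_Z:=\|R_Z(Z+S)\|_F,\\
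Q_Z(X)&:=B(Z)-\tr R_Z(X)+\|R_Z(X)\|_F^2 .
\end{align*}
The matrix $R_Z(X)$ is the relative change of the boundary distance, and it is linear
in $X-Z$. The quadratic $Q_Z$ is the Taylor polynomial of $B$ at $Z$ with its
second-order term doubled. The first lemma measures the resulting surplus.

\begin{lemma}\label{le:barrier}
Let $Z\in\F^\circ$. If $X\in Z+\Lin$ and $\|X-Z\|_Z\le\frac14$, then $X\in\F^\circ$ and
\[
B(X)\le Q_Z(X)-\tfrac13\|X-Z\|_Z^2 .
\]
Moreover, $B(U)\ge B(Z)-\tr R_Z(U)$ for every $U\in\F^\circ$.
\end{lemma}

\begin{proof}
The eigenvalues $r_1,\dots,r_{2n}$ of $R_Z(X)$ lie in $[-\frac14,\frac14]$. Hence
$V(X)\succ O$ and $B(X)-B(Z)=-\sum_a\log(1+r_a)$. The power series of the logarithm gives
\[
-\log(1+r_a)\le-r_a+\frac{r_a^2}{2(1-|r_a|)}\le-r_a+\tfrac23r_a^2,
\]
and we sum over $a$. The last claim follows in the same way from $-\log(1+r)\ge-r$.
\end{proof}

Fix $X\in\F^\circ$ and $\mu>0$. For $\lambda>0$, the step is
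\begin{equation}\label{eq:step}
S(\lambda):=\mathop{\rm argmin}_{S\in\Lin}
\Bigl\{\ip{\nabla f(X)}S+\frac\lambda2\|S\|_F^2+\mu Q_Z(X+S)\Bigr\}.
\end{equation}
It solves a linear system whose matrix depends on $(Z,\mu,\lambda)$ but not on $X$.
We put $G:=\nabla f(X)+\mu\nabla Q_Z(X)$.

\begin{lemma}\label{le:step}
\begin{enumerate}
\item[(a)] We have $\lambda\|S(\lambda)\|_F\le\|G\|_F$. The norm $\|S(\lambda)\|_Z$ is
nonincreasing in $\lambda$, tends to $0$ as $\lambda\to\infty$, and satisfies
$\|S(2\lambda)\|_Z\ge\frac12\|S(\lambda)\|_Z$.
\item[(b)] For $S=S(\lambda)$, we have
$\ip{\nabla f(X)}S+\lambda\|S\|_F^2+\mu Q_Z(X+S)\le\mu Q_Z(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a basis $\{E_j\}$ of $\Lin$ that is orthonormal for $\|\cdot\|_F$ and orthogonal
for $\|\cdot\|_Z$. Then
\[
S(\lambda)=-\sum_j\frac{\ip G{E_j}}{\lambda+2\mu\|E_j\|_Z^2}\,E_j ,
\]
and (a) is checked coordinate by coordinate. The function minimized in (\ref{eq:step})
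is $\lambda$-strongly convex, so its value at $O$ exceeds its minimum by at least
$\frac\lambda2\|S\|_F^2$. This is (b).
\end{proof}

Evaluating $\uf(X)$ requires the solution of an SDP. The next lemma bounds it in terms
of the step.

\begin{lemma}\label{le:cert}
Suppose that $\|X-Z\|_Z\le\frac1{20}$ and that $S=S(\lambda)$ satisfies
$\|S\|_Z\le\frac15$. Then, for every $U\in\F$,
\begin{equation}\label{eq:cert}
\ip{\nabla f(X)}{X-U}\le D\lambda\|S\|_F+4n\mu-\frac\mu2\tr\bigl(I+R_Z(U)\bigr).
\end{equation}
In particular, $-\uf(X)\le D\lambda\|S\|_F+4n\mu$.
\end{lemma}

\begin{proof}
Let $W:=I-2R_Z(X+S)$. Since $\|X+S-Z\|_Z\le\frac14$, we have
$\frac12I\preceq W\preceq\frac32I$. The derivative of $Q_Z$ at $X+S$ in the direction
$U-X\in\Lin$ is $\ip W{R_Z(X)-R_Z(U)}$. The optimality condition of (\ref{eq:step}) in
this direction therefore reads
\[
\ip{\nabla f(X)}{X-U}=\lambda\ip S{U-X}+\mu\ip W{I+R_Z(X)}-\mu\ip W{I+R_Z(U)} .
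\]
The first term on the right is at most $D\lambda\|S\|_F$. Because
$O\preceq I+R_Z(X)\preceq\frac{21}{20}I$, the second is at most
$\frac32\cdot\frac{21}{20}\cdot2n\mu\le4n\mu$. Finally, $I+R_Z(U)\succeq O$ gives
$\ip W{I+R_Z(U)}\ge\frac12\tr(I+R_Z(U))\ge0$.
\end{proof}

A damped step would not satisfy the identity in this proof. We therefore shorten a
step by increasing $\lambda$.

\begin{algorithm}\label{al}
An iterative method using frozen boundary distance.
Each of $X^k,Z^k,\mu_k,L_k$ is carried over to index $k+1$ unless a new value is assigned.
\begin{description}
\item[Step 1:] Take $X^0\in\F^\circ$, $\mu_0>0$, $L_0>0$ and $\epsilon\in[0,10n\mu_0)$.
Put $Z^0:=X^0$ and $k:=0$.
\item[Step 2:] With $(X,Z,\mu)=(X^k,Z^k,\mu_k)$ in (\ref{eq:step}), find the least
integer $i_k\ge0$ such that $\|S(2^{i_k}L_k)\|_{Z^k}\le\frac15$. Put
\[
\lambda_k:=2^{i_k}L_k,\qquad S^k:=S(\lambda_k),\qquad N_k:=D\lambda_k\|S^k\|_F .
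\]
\item[Step 3:] If $N_k+4n\mu_k\le\epsilon$, return $X^k$.
\item[Step 4:] If $N_k\le n\mu_k$, put $\mu_{k+1}:=\mu_k/2$ and go to Step 7
(a \emph{reduction}).
\item[Step 5:] If
$f(X^k+S^k)>f(X^k)+\ip{\nabla f(X^k)}{S^k}+\frac{\lambda_k}2\|S^k\|_F^2$,
put $L_{k+1}:=2L_k$ and go to Step 7 (an \emph{unsuccessful} iteration).
\item[Step 6:] Put $X^{k+1}:=X^k+S^k$. If $\|X^{k+1}-Z^k\|_{Z^k}>\frac1{20}$, put
$Z^{k+1}:=X^{k+1}$ (a \emph{renewal}). Otherwise the iteration is \emph{ordinary}.
\item[Step 7:] Increase $k$ by one and go to Step 2.
\end{description}
\end{algorithm}

The integer $i_k$ exists by Lemma~\ref{le:step}(a). Step 6 maintains
$\|X^k-Z^k\|_{Z^k}\le\frac1{20}$, so all iterates and trial points $X^k+S^k$ lie in
$\F^\circ$ by Lemma~\ref{le:barrier}. Lemma~\ref{le:cert} gives
\begin{equation}\label{eq:gap}
0\le-\uf(X^k)\le N_k+4n\mu_k\qquad\text{for every }k .
\end{equation}

\section{Convergence properties}\label{sec:conv}

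We first show that (\ref{eq:gap}) becomes small along a subsequence and count the
iterations this takes. We then pass to the whole sequence. Both parts use the potential
\[
\Phi_k:=f(X^k)-f^*+\mu_kQ_{Z^k}(X^k).
\]
Its initial value is $\Phi_0=f(X^0)-f^*+\mu_0B(X^0)$, and Lemma~\ref{le:barrier} gives
\begin{equation}\label{eq:Philow}
\Phi_k\ge f(X^k)-f^*+\mu_kB(X^k)\ge0 .
\end{equation}

\subsection{Convergence of a subsequence}

\begin{lemma}\label{le:dec}
The sequence $\{\Phi_k\}$ is nonincreasing, and
\begin{equation}\label{eq:length}
\Phi_k-\Phi_{k+1}\ge\frac{N_k}{2D}\|X^{k+1}-X^k\|_F .
\end{equation}
A renewal decreases the potential by at least $\mu_k/1200$. An ordinary iteration has
$i_k=0$ and $N_k>n\mu_k$, and decreases it by at least $N_k^2/(2D^2L_k)$.
\end{lemma}

\begin{proof}
An unsuccessful iteration leaves $X^k$ and $\Phi_k$ unchanged. A reduction leaves
$X^k$ unchanged and does not increase $\Phi_k$, since $Q_{Z^k}(X^k)\ge B(X^k)\ge0$.
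If Step 6 is reached, the inequality of Step 5 is false, and Lemma~\ref{le:step}(b) yields
\[
f(X^{k+1})+\mu_kQ_{Z^k}(X^{k+1})\le f(X^k)+\mu_kQ_{Z^k}(X^k)-\frac{\lambda_k}2\|S^k\|_F^2 .
\]
A renewal then replaces $Q_{Z^k}(X^{k+1})$ by $B(X^{k+1})$, which is smaller by at least
$\frac13\cdot20^{-2}=1/1200$ according to Lemma~\ref{le:barrier}. Note that
\[
\frac{\lambda_k}2\|S^k\|_F^2=\frac{N_k}{2D}\|S^k\|_F=\frac{N_k^2}{2D^2\lambda_k}.
\]
It remains to show that $i_k=0$ in an ordinary iteration. If $i_k\ge1$, its minimality
and Lemma~\ref{le:step}(a) give $\|S^k\|_{Z^k}>\frac1{10}$. Then
$\|X^k+S^k-Z^k\|_{Z^k}>\frac1{20}$, so the iteration is not ordinary.
\end{proof}

\begin{theorem}\label{th:sub}
If $\epsilon=0$, then $\mu_k\to0$ and $\liminf_{k\to\infty}|\uf(X^k)|=0$.
If $\epsilon>0$, then $n\mu_k>\epsilon/10$ throughout, and Algorithm~\ref{al} returns a
point with $\uf\ge-\epsilon$ after finitely many iterations. Among them are at most
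\[
12000\,n\Phi_0/\epsilon\ \text{ renewals}\qquad\text{and}\qquad
\log_2(10n\mu_0/\epsilon)\ \text{ reductions.}
\]
\end{theorem}

\begin{proof}
We claim that an infinite run contains infinitely many reductions. Otherwise
$\mu_k=\mu$ and $N_k>n\mu$ for all large $k$. By Lemma~\ref{le:dec} there are only
finitely many renewals, so $Z^k=Z$ for all large $k$. The points $X^k$ and $X^k+S^k$
then lie in the compact convex set $\{X\in Z+\Lin:\|X-Z\|_Z\le\frac14\}\subset\F^\circ$,
on which $\nabla f$ is bounded and uniformly continuous.

Suppose that infinitely many iterations are unsuccessful. Then
$\lambda_k\ge L_k\to\infty$, and Lemma~\ref{le:step}(a) gives $\|S^k\|_F\to0$. Hence
\[
f(X^k+S^k)-f(X^k)-\ip{\nabla f(X^k)}{S^k}=o(\|S^k\|_F),\qquad\text{while}\qquad
\frac{\lambda_k}2\|S^k\|_F^2>\frac{n\mu}{2D}\|S^k\|_F .
\]
So no late iteration is unsuccessful, a contradiction. All late iterations are
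therefore ordinary with one value $L_k=L$. Each lowers the potential by at least
$(n\mu)^2/(2D^2L)$, which contradicts (\ref{eq:Philow}). The claim follows.

Whenever $N_k\le n\mu_k$, the right side of (\ref{eq:gap}) is at most $5n\mu_k$.
Together with the claim, this proves the statement for $\epsilon=0$ and the termination
for $\epsilon>0$. In the latter case a reduction can follow Step 3 only if
$5n\mu_k>\epsilon$. As also $10n\mu_0>\epsilon$, we get $n\mu_k>\epsilon/10$ for all $k$.
This bounds the number of reductions. It also shows that each renewal lowers the
potential by at least $\epsilon/(12000n)$.
\end{proof}

Only the two remaining kinds of iteration depend on the smoothness of $f$.

\begin{theorem}\label{th:rate}
Assume (\ref{eq:holder}), let $\epsilon>0$, and put
$\bar L:=\max\{L_0,\ 2(2M)^{1/\nu}(10D/\epsilon)^{1/\nu-1}\}$.
Algorithm~\ref{al} has at most $\log_2(\bar L/L_0)$ unsuccessful iterations and at most
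\[
200\,\bar LD^2\Phi_0/\epsilon^2
\]
ordinary iterations. For $\nu=1$ we have $\bar L=\max\{L_0,4M\}$.
\end{theorem}

\begin{proof}
In an unsuccessful iteration, (\ref{eq:holder}) implies
$\frac{\lambda_k}2\|S^k\|_F^2<M\|S^k\|_F^{1+\nu}$, that is,
\begin{equation}\label{eq:fail}
\lambda_k^\nu\,(\lambda_k\|S^k\|_F)^{1-\nu}<2M .
\end{equation}
Here $\lambda_k\|S^k\|_F=N_k/D>n\mu_k/D>\epsilon/(10D)$, so
$L_{k+1}\le2\lambda_k\le\bar L$. Thus $L_k\le\bar L$ for all $k$, which gives the first
bound. By Lemma~\ref{le:dec}, an ordinary iteration lowers the potential by at least
$(\epsilon/10)^2/(2D^2\bar L)$, which gives the second.
\end{proof}

\subsection{Convergence of the whole sequence}

The passage from a subsequence to the whole sequence follows the classical
trust-region pattern, as in~\cite[Theorem 3.6]{KY}. It is available here because
(\ref{eq:gap}) and (\ref{eq:length}) hold at every iterate, however close to the
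boundary it lies.

\begin{theorem}\label{th:whole}
Let $f$ be $C^1$ on an open set containing $\F$, and run Algorithm~\ref{al} with
$\epsilon=0$. Then
\[
\lim_{k\to\infty}\uf(X^k)=0,
\]
and every accumulation point is stationary. If (\ref{eq:holder}) holds with $\nu=1$,
then for each $\eta>0$ the entire run has at most
$50\max\{L_0,4M\}D^2\Phi_0/\eta^2$ ordinary iterations with $\uf(X^k)<-\eta$.
\end{theorem}

\begin{proof}
Fix $\eta>0$. The function $\uf$ is continuous on the compact set $\F$, so there is
$\rho>0$ such that $|\uf(X)-\uf(Y)|\le\eta$ for $X,Y\in\F$ with $\|X-Y\|_F\le\rho$.
Let $\Phi_\infty:=\lim_k\Phi_k$, and take any $k$ so large that
\[
4n\mu_k\le\eta,\qquad\Phi_k-\Phi_\infty\le\eta\rho/(2D).
\]
By Theorem~\ref{th:sub} there is a least $l\ge k$ with $-\uf(X^l)\le2\eta$.
For $k\le j<l$, (\ref{eq:gap}) gives $N_j>\eta$. Summing (\ref{eq:length}), we obtain
\[
\|X^l-X^k\|_F\le\frac{2D}\eta(\Phi_k-\Phi_l)\le\rho .
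\]
Hence $-\uf(X^k)\le3\eta$. This proves the limit, and by continuity $\uf$ vanishes at
every accumulation point.

For $\nu=1$, (\ref{eq:fail}) gives $L_k\le\max\{L_0,4M\}$ also when $\epsilon=0$.
In an ordinary iteration, (\ref{eq:gap}) yields $-\uf(X^k)\le5N_k$. So
$\uf(X^k)<-\eta$ forces $N_k>\eta/5$, and the count follows from Lemma~\ref{le:dec}.
\end{proof}

For convex objectives the number of renewals is logarithmic in $1/\epsilon$.

\begin{corollary}
Let $f$ be $C^1$ near $\F$ and convex on $\F$, and let (\ref{eq:holder}) hold with $\nu=1$.
For $\epsilon>0$, the output satisfies $f(X^k)-f^*\le\epsilon$. After the first
reduction there are at most $10800\,n\log_2(10n\mu_0/\epsilon)$ renewals and
$360\,\bar LD^2/\epsilon$ ordinary iterations. Before it there are at most
$1200\,\Phi_0/\mu_0$ and $2\bar LD^2\Phi_0/(n\mu_0)^2$, respectively.
If $\epsilon=0$ and the minimizer is unique, then $\{X^k\}$ converges to it.
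\end{corollary}

\begin{proof}
Convexity gives $f(X)-f^*\le-\uf(X)$. This proves the statement on the output and,
with Theorem~\ref{th:whole} and compactness, the last statement. The counts before the
first reduction follow from Lemma~\ref{le:dec}.

Let iteration $k$ be a reduction and put $\mu:=\mu_k/2$. For $U\in\F^\circ$, convexity
and (\ref{eq:cert}) give
\[
f(U)\ge f(X^k)-10n\mu+\mu\bigl(2n+\tr R_{Z^k}(U)\bigr).
\]
With the last claim of Lemma~\ref{le:barrier}, this becomes
$f(U)+\mu B(U)\ge f(X^k)+\mu B(Z^k)-8n\mu$. On the other hand,
\[
Q_{Z^k}(X^k)\le B(Z^k)+\sqrt{2n}/20+1/400\le B(Z^k)+n .
\]
By (\ref{eq:Philow}), it follows that $\Phi_{k+1}-\Phi_j\le9n\mu$ whenever $\mu_j=\mu$.
Lemma~\ref{le:dec} thus allows at most $10800n$ renewals and $18\bar LD^2/(n\mu)$
ordinary iterations with this value of $\mu$. We sum over the successively halved
values $\mu>\epsilon/(10n)$.
\end{proof}

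\section{Computation cost}\label{sec:cost}

\subsection{Operation count and comparison}

Let $Z=P\diag(z_1,\dots,z_n)P^T$ with $P$ orthogonal, and write $\hat Y:=P^TYP$ for
$Y\in\mathbb S^n$. Put
\[
H_{ab}:=\frac1{z_az_b}+\frac1{(1-z_a)(1-z_b)},\qquad
J_{ab}:=\frac1{\lambda+2\mu H_{ab}},\qquad C_{ij}:=\ip{\hat A_i}{J\circ\hat A_j}.
\]
Then $\|S\|_Z^2=\ip{\hat S}{H\circ\hat S}$, and the $m\times m$ \emph{Newton matrix} $C$
is positive definite. The step (\ref{eq:step}) is obtained from
\begin{equation}\label{eq:formula}
\begin{aligned}
\hat G&=P^T\nabla f(X)P+\mu\diag\Bigl(\frac1{1-z_a}-\frac1{z_a}\Bigr)
+2\mu H\circ(\hat X-\hat Z),\\
Cy&=\bigl(\ip{\hat A_i}{J\circ\hat G}\bigr)_{i=1}^m,\qquad
\hat S=J\circ\Bigl(\sum_jy_j\hat A_j-\hat G\Bigr).
\end{aligned}
\end{equation}
We count arithmetic operations for dense data and charge $O(n^3)$ for an eigenvalue
decomposition.

\begin{theorem}\label{th:cost}
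Assume (\ref{eq:holder}) with $\nu=1$, and let $L_0\le4M$ and $\epsilon>0$.
Algorithm~\ref{al} can be implemented with at most $1+12000n\Phi_0/\epsilon$ eigenvalue
decompositions and $\tilde O(1+n\Phi_0/\epsilon)$ factorizations of Newton matrices.
Besides evaluating $f$ and $\nabla f$ at $X^0$ and at most once more per iteration, it performs
\[
(n^3+mn^2)\left[O\Bigl(\frac{MD^2\Phi_0}{\epsilon^2}\Bigr)
+\tilde O\Bigl((m+1)\Bigl(1+\frac{n\Phi_0}\epsilon\Bigr)\Bigr)\right]
\]
operations. The hidden logarithms involve only $n\Phi_0/\epsilon$, $n\mu_0/\epsilon$ and
$(M+M_1+n\mu_0)/L_0$, where $M_1:=\sup_{\F^\circ}\|\nabla f\|_F$.
\end{theorem}

\begin{proof}
At the start and at each renewal we compute $P$ and $\hat A_1,\dots,\hat A_m$ in
$O((m+1)n^3)$ operations. Forming and factorizing $C$ costs $O(m^2n^2)$, since $m\le n^2$.
Suppose that these data are stored and that $\hat X$ is updated along with $X$. Then
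(\ref{eq:formula}), the recovery of $S=P\hat SP^T$ and all tests take four matrix
products and $O((m+1)n^2)$ further operations.

The first trial $\lambda=L_k$ in Step 2 needs a new $C$ only at the start or after an
iteration that is not ordinary. By Lemma~\ref{le:dec}, an ordinary iteration has no
further trial. By Theorems~\ref{th:sub} and~\ref{th:rate}, only
$\tilde O(1+n\Phi_0/\epsilon)$ iterations are not ordinary. In each of them, the
monotonicity in Lemma~\ref{le:step}(a) lets us find $i_k$ by doubling and bisection
with $O(\log(2+i_k))$ trials. It remains to bound $i_k$.

Drop the index $k$ and put $\sigma:=\min_a\min\{z_a,1-z_a\}$. Then
$1\le H_{ab}\le2\sigma^{-2}$ and $\sigma\ge e^{-B(Z)}/4$. For $S=S(\lambda)$, the
optimality condition of (\ref{eq:step}) and $\|I-2R_Z(X)\|_F\le2\sqrt n$ give
\[
\tfrac12\lambda\sigma^2\|S\|_Z^2\le\lambda\|S\|_F^2\le-\ip GS
\le(M_1+2\sqrt n\,\mu_0)\|S\|_Z .
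\]
So the test of Step 2 holds once $\lambda\ge160\,e^{2B(Z)}(M_1+2\sqrt n\,\mu_0)$.
The anchor is one of the iterates, and (\ref{eq:Philow}) gives $B(Z)\le10n\Phi_0/\epsilon$.
Therefore $i_k=O\bigl(n\Phi_0/\epsilon+\log(2+(M_1+n\mu_0)/L_0)\bigr)$.
\end{proof}

Table~\ref{tab} compares the worst-case bounds. A Newton matrix costs as much as $m$
ordinary iterations. For $m\ge1$, $D=\sqrt n$ and small $\epsilon$, our operation bound
is thus smaller than that of the first-order method in~\cite{DS} by a factor of order
$mn$. This comparison is for Lipschitz gradients; the smoothness hypothesis
of~\cite{DS} is stated in local norms and admits more functions.

\begin{table}[ht]
\centering\small
\caption{Bounds for small $\epsilon$, with $D=\sqrt n$ and the remaining constants fixed.
Rows marked $*$ use their own residuals and omit the dependence on $n$. The method
of~\cite{HL} assumes a Lipschitz Hessian, and its evaluations include
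Hessian-vector products.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}\hline
method & evaluations & decompositions or subproblems\\\hline
Komatsu--Yamashita ($m=0$) & no bound given & in every search direction\\
Frank--Wolfe, projected gradient & $O(n\epsilon^{-2})$ & $O(n\epsilon^{-2})$ SDPs over $\F$\\
penalty$^*$~\cite{LMX} & $\tilde O(\epsilon^{-5/2})$ & $\tilde O(\epsilon^{-5/2})$\\
first-order barrier~\cite{DS} & $O(n^2\epsilon^{-2})$ & $O(n^2\epsilon^{-2})$\\
Newton-CG barrier$^*$~\cite{HL} & $\tilde O(\epsilon^{-7/4})$ & $O(\epsilon^{-3/2})$\\
Algorithm~\ref{al} & $O(n\epsilon^{-2})$ & $\tilde O(n\epsilon^{-1})$\\\hline
\end{tabular}
\end{table}

\subsection{A lower bound on the number of anchors}

Let $\E(Z):=\{X\in Z+\Lin:\|X-Z\|_Z<\frac12\}$. By a \emph{Dikin method} we mean a
deterministic rule that chooses anchors $Z_1,Z_2,\dots\in\F^\circ$, where $Z_j$ depends
on $f$ only through its restriction to $\E(Z_1)\cup\dots\cup\E(Z_{j-1})$. Such a method
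may jump anywhere and may do unlimited work in each ellipsoid. The successive anchors
of Algorithm~\ref{al} are chosen by a rule of this kind.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $m=0$, $n\ge2$
and $0<\epsilon\le c\Delta$. For every Dikin method there is $f\in C^1(\mathbb S^n)$
with $f(I/2)-f^*\le\Delta$ such that $\uf<-\epsilon$ on $\E(Z_j)$ for all
$j\le c\Delta/\epsilon$.
\end{theorem}

\begin{proof}
We build a valley whose end point is revealed only a few digits at a time. All
constants in $O(\cdot)$ are absolute, and $[\theta]$ denotes the representative of an
angle $\theta$ in $(-\pi,\pi]$.

\emph{Reduction to a disc.}
Let $\psi(X):=(X_{11}-X_{22},2X_{12})\in\mathbb R^2$. Its length is the difference of the
eigenvalues of the leading $2\times2$ block of $X$. Hence $\psi$ maps $\F$ onto the
closed unit disc and $\F^\circ$ into the open disc. For $f=F\circ\psi$ and $x=\psi(X)$,
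\[
-\uf(X)=g(x):=\max_{|u|\le1}\nabla F(x)^T(x-u).
\]
Write $x=r(\cos\theta,\sin\theta)$ with $r=\tanh t$. One can move from $x$ radially by
$\pm(1-r)$, or tangentially by $\pm\sqrt{1-r^2}$, without leaving the disc. So, for $t>0$,
\begin{equation}\label{eq:glow}
|\partial_tF|\le2g,\qquad|\partial_\theta F|\le g\sinh t .
\end{equation}

Let $z=\psi(Z)$ have coordinates $(t_0,\theta_0)$, and let $x=z+w\in\psi(\E(Z))$.
As $Z\pm2(X-Z)\in\F$ for $X\in\E(Z)$, we have $|z\pm2w|\le1$, that is,
$4|w|^2+4|z^Tw|\le1-|z|^2=\cosh^{-2}t_0$. It follows that $|w|\le e^{-t_0}$ and
$\frac12\le\cosh^2t_0/\cosh^2t\le\frac32$. Since $\cosh(a+b)\ge\cosh a\cosh b$ for
$a,b\ge0$, and $\cosh1>\sqrt2$, we get
\begin{equation}\label{eq:small}
|t-t_0|<1,\qquad|[\theta-\theta_0]|=O(e^{-t_0}).
\end{equation}
The angular bound is trivial for $t_0\le1$ and follows from $|w|\le e^{-t_0}$ otherwise.

\emph{The functions.}
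Fix a smooth $s:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. For $\alpha\in[0,\frac13]$ and $j=0,1,\dots$, put
$\alpha_j:=e^{-j}\lfloor e^j\alpha\rfloor$ and
\[
\varphi(t):=\alpha_j+(\alpha_{j+1}-\alpha_j)s(t-j)\qquad(j\le t\le j+1).
\]
Then $\varphi=0$ on $[0,1]$ and $|\varphi(t)-\alpha|+|\varphi'(t)|=O(e^{-t})$. Define
\[
\gamma(t):=\cosh\max\{t-1,0\},\qquad v:=\gamma(t)[\theta-\varphi(t)],\qquad
\beta(v):=\begin{cases}1+\cos v&|v|\le\pi,\\0&|v|>\pi.\end{cases}
\]
Note that $\max\{1,e^{t-1}/2\}\le\gamma\le e^t$ and $0\le\gamma'\le\gamma$.
For an integer $K\ge1$, let
\[
F_\alpha:=t-t\,\bigl(1-s(t-K)\bigr)\beta(v)\qquad(0\le t\le K+1).
\]
For $r>\tanh(K+1)$, continue $F_\alpha$ as the affine function of $r$ with matching
value and slope. Both $\beta$ and $\beta'$ vanish for $|v|\ge\pi$, so the jump of
$[\,\cdot\,]$ is harmless. For $t\le1$ we have
$F_\alpha=-t\cos\theta=-x_1\operatorname{artanh}(r)/r$, which is smooth at the origin.
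Thus $F_\alpha\in C^1(\mathbb R^2)$, $F_\alpha(0)=0$ and $F_\alpha\ge-(K+1)$.

We claim that there is an absolute $c_1>0$ such that, for $F=F_\alpha$, we have
$g\ge c_1$ outside
\[
\Omega_\alpha:=\{K<t<K+1,\ |v|<\pi\}.
\]
At the origin $g=1$. For $r\ge\tanh(K+1)$, the choice $u=0$ gives
$g\ge r\cosh^2(K+1)\ge1$. For $0<t\le K+1$ and $|v|\ge\pi$, we have $\partial_tF=1$ and
so $g\ge\frac12$. In the remaining case, $0<t\le K$ and $|v|<\pi$, we have $F=-t\cos v$ and
\[
\sin v=\frac{\partial_\theta F}{t\gamma},\qquad
\cos v=-\partial_tF+\frac{\partial_\theta F}\gamma\,\partial_tv,\qquad
\partial_tv=\frac{\gamma'}\gamma v-\gamma\varphi'=O(1).
\]
The ratios $\sinh t/\gamma$ and $\sinh t/(t\gamma)$ are bounded, so (\ref{eq:glow}) gives
$1\le|\sin v|+|\cos v|=O(g)$. This proves the claim.

Now take $K:=\lfloor c_1\Delta/(2\epsilon)\rfloor-1$, which is large when $c$ is small,
and $f_\alpha:=(2\epsilon/c_1)F_\alpha\circ\psi$. The initial gap of $f_\alpha$ is at most
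$\Delta$, and $\uf_\alpha(X)\ge-\epsilon$ is possible only if $\psi(X)\in\Omega_\alpha$.

\emph{Counting.}
Fix $Z$. If $\psi(\E(Z))$ has no point with $t<K+1$ and $|v|<\pi$, then $F_\alpha$ agrees
there with a radial function that does not depend on $\alpha$. Otherwise
(\ref{eq:small}) gives
\begin{equation}\label{eq:near}
|[\alpha-\theta_0]|=O(e^{-t_0}).
\end{equation}
The restriction of $f_\alpha$ to $\E(Z)$ is determined by the numbers $\alpha_j$ with
$|j-t_0|<2$, and under (\ref{eq:near}) each of them takes $O(1)$ values. As $\alpha$
varies, there are consequently at most $p$ different restrictions, for an absolute
$p\ge2$. The first $q$ anchors of the method therefore range over at most
$1+p+\dots+p^{q-1}\le p^q$ matrices.

If $\psi(\E(Z))$ meets $\Omega_\alpha$, then $t_0>K-1$, and (\ref{eq:near}) confines
$\alpha$ to a set of length $O(e^{-K})$. So the values of $\alpha$ for which one of the
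first $q$ ellipsoids contains a point with $\uf_\alpha\ge-\epsilon$ lie in a set of
length $O(p^qe^{-K})$. For $q\le K/(2\log p)$ and large $K$, this set cannot cover
$[0,\frac13]$. Any remaining $\alpha$ gives the required function.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:end}

With the boundary distance frozen between renewals, the conclusion
$\lim_k\uf(X^k)=0$ of Komatsu and Yamashita extends to $C^1$ objectives and to any
strictly feasible system of linear equalities. For Lipschitz gradients, the
decompositions contribute only a lower-order term to the operation bound.

The results have limits. They concern Algorithm~\ref{al} and give no rate for the
algorithm of~\cite{KY}. Our gradient count matches that of exact projected gradient in
its leading order and does not improve on it. The saving appears only at high
accuracy, and for $m=0$ it consists in replacing eigenvalue decompositions by matrix
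products, which are also of order $n^3$. The constants are not optimized, and we have
run no numerical tests.

Two questions remain. Theorems~\ref{th:sub} and~\ref{th:lower} differ by a factor of
order $n$, so the best dependence on the matrix size is not settled. Also, the functions
in Theorem~\ref{th:lower} obey no uniform Lipschitz bound on the gradient. It is
possible that fewer than $\epsilon^{-1}$ anchors suffice when $M$ is fixed.

\end{document}
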